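# Sharp Convergence Thresholds for Dai–Liao Conjugate Gradient Methods Unified with a Quasi-Newton Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov et al. proposed choosing the Dai–Liao parameter so that the search direction has the same slope, $-\mu_k\|g_k\|^2$, as a quasi-Newton direction. We determine how large the target $\mu_k$ may be. The objective is twice continuously differentiable and uniformly convex with bounded Hessian. Steps come from Armijo backtracking with factor $\rho$ and constant $\sigma$, where $\rho(1-\sigma)>1/2$. There are two explicit sharp thresholds, which depend only on $\rho$ and $\sigma$. For $\rho=0.8$ and $\sigma=10^{-4}$, they are about $2.762$ for arbitrary targets and $3.036$ for targets that depend continuously on the current point and the normalized secant pair. In particular, the BB1DL method converges whenever the Hessian eigenvalues stay below the second threshold. For every larger bound, there is a quadratic in two variables on which it can converge to a nonstationary point. On some quadratics this happens from a set of positive measure. After any positive definite quadratic is multiplied by a large constant, it happens from every nonzero starting point that is not an eigenvector. These results disprove the published convergence theorem for BB1DL.

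## 1. Introduction and Overview of Related Results

We consider the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a uniformly convex function $f$ with minimizer $x^*$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The conjugate gradient (CG) methods of Dai and Liao (DL) [1] use $x_{k+1}=x_k+\alpha_kd_k$, $d_0=-g_0$, and

$$d_k=-g_k+\frac{g_k^Ty_{k-1}-t_k\,g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}\,d_{k-1}. \tag{2}$$

Many rules for $t_k$ are known [2–5]; see the survey [6] and the recent study [7]. The inequality $t_k\ge\theta\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$ with $\theta>1/4$ guarantees sufficient descent [8]. If $t_k$ is also bounded above, convergence for uniformly convex functions follows as in [1].

Building on [5], Ivanov et al. [9] introduced a principle called *unification*. One takes a quasi-Newton direction $-H_kg_k$, equates it with (2), and multiplies the equation by $g_k^T$. This determines $t_k$ from

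$$g_k^Td_k=-\mu_k\|g_k\|^2,\qquad \mu_k=\frac{g_k^TH_kg_k}{\|g_k\|^2}. \tag{3}$$

We call $\mu_k$ the *target*. Two instances are developed in [9], namely MSMDL and the BB1DL method, which uses a Barzilai–Borwein quotient [10]. The principle is recommended there for other quasi-Newton directions as well. A prescribed slope also appears in Andrei's method [11], where the gradient term carries an additional free coefficient.

The solution $t_k$ of (3) has the denominator $(g_k^Ts_{k-1})^2$, which vanishes after an exact line search. Estimates (55) and (64) of [9] replace this denominator by $\|g_k\|^2\|s_{k-1}\|^2$. That quantity is an upper bound for it, so the estimates do not bound $t_k$. This leads to our question: **which slopes can be imposed on a DL direction without losing convergence?**

We say that a run *jams* if $x_k$ converges to a point with nonzero gradient. Powell [12] explained how the Fletcher–Reeves method can be caught in a long sequence of poor directions, and our angle identity (8) is an analogue of his. The classical counterexample for CG methods [13] and the recent one in [14] use nonconvex functions. The failures found here occur on positive definite quadratics, although sufficient descent holds at every iteration.

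Our contributions, under Assumptions 1 and 2 below, are as follows.

1. Every run with $\limsup\mu_k<\mu_A$ converges. For the *regular* targets of Definition 1, the weaker condition $\limsup\mu_k<\mu_R$ suffices. The constants are given in (6), and neither can be increased.
2. On quadratics, smooth regular targets above a third constant $\mu_P$ cause jamming with density one near a transversally crossed exact step. Sufficiently large targets cause jamming from every non-eigenvector, provided that no step is exact.
3. The threshold $\mu_R$ is attained by BB1DL, by its variant with the reciprocal quotient (for $\theta\le\mu_R$), and by unification with the exact Newton direction. Theorem 2 and Remark 1 of [9] are therefore false as stated. We do not examine the particular recursion used in MSMDL.

Section 2 defines the method. Section 3 proves convergence, and Section 4 constructs jamming runs. Section 5 applies the results to three specific methods, and Section 6 concludes.

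## 2. The Dai–Liao CG Method with a Prescribed Slope

**Assumption 1.** The function $f$ is in $C^2(\mathbb R^n)$, and $mI\preceq\nabla^2f(x)\preceq MI$ for all $x$, with $m>0$. We put $\kappa=M/m$.

As in [9], the step length $\alpha_k$ is the first of $1,\rho,\rho^2,\dots$ that satisfies

$$f(x_k+\alpha d_k)\le f(x_k)+\sigma\alpha g_k^Td_k,$$

where $0<\rho<1$ and $0<\sigma<1/2$. Set

$$b=2(1-\sigma),\qquad r_-=\rho b-1,\qquad r_+=b-1.$$

**Assumption 2.** We have $r_->0$, that is, $\rho(1-\sigma)>1/2$.

Both assumptions are in force throughout. Assumption 2 covers the parameters $\rho=0.8$, $\sigma=10^{-4}$ of [9]. Remark 1 treats the opposite case.

Solving (3) for the DL parameter and applying the safeguard of [9] gives

$$\tau_k=\frac{(\mu_k-1)\|g_k\|^2s_{k-1}^Ty_{k-1}+(g_k^Ty_{k-1})(g_k^Ts_{k-1})}{(g_k^Ts_{k-1})^2}, \tag{4}$$

$$t_k=\max\Big\{\tau_k,\ \theta\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\Big\},\qquad\theta>\frac14. \tag{5}$$

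If $g_k^Ts_{k-1}=0$, we call step $k-1$ *exact*. Then (2) does not depend on $t_k$, and we use the second entry of (5). None of our jamming runs needs this convention.

> **Algorithm 1 (unified DL method).**
> 1. Choose $x_0$, and set $d_0=-g_0$ and $k=0$.
> 2. Stop if $g_k=0$. Otherwise compute $\alpha_k$ by backtracking and set $x_{k+1}=x_k+\alpha_kd_k$.
> 3. Increase $k$ by one. If $g_k\ne0$, take a target $\mu_k>0$ and compute $d_k$ from (2), (4) and (5). Return to step 2.

**Definition 1.** A target is *regular* if

$$\mu_k=\Phi\big(x_k,\ s_{k-1}/\|s_{k-1}\|,\ y_{k-1}/\|s_{k-1}\|\big),$$

where $\Phi(x,e,v)=\Phi(x,-e,-v)$ is positive and continuous for $x\ne x^*$, $\|e\|=1$ and $e^Tv>0$. The function $\Phi$ may depend on $f$.

The Barzilai–Borwein quotients and their reciprocals are regular. So are the targets of the memoryless BFGS direction and the Newton direction.

For $\mu>1$, introduce the increasing functions

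$$q(\mu)=1-\frac1\mu,\qquad h(\mu)=\frac{(\mu-1)^2}{\mu}=\frac{q(\mu)^2}{1-q(\mu)}.$$

Define the thresholds by

$$h(\mu_A)=\frac{r_-^2}{\rho(1-r_-)},\qquad \mu_R=\frac1{1-r_-/\sqrt\rho},\qquad \mu_P=\frac1{1-r_+\sqrt\rho}. \tag{6}$$

Since $r_-<\rho r_+$, they satisfy $1<\mu_A<\mu_R<\mu_P$. For the parameters of [9],

$$\mu_A\approx2.762,\qquad\mu_R\approx3.036,\qquad\mu_P\approx9.456.$$

Let $\psi_k$ be the angle between $d_k$ and $-g_k$. Let $\phi_k\in[0,\pi/2]$ be the angle between $g_k$ and the line spanned by $d_{k-1}$. Put

$$\epsilon_k=\cos\psi_k,\qquad c_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad c=1-\frac1{4\theta},\qquad K=1+\sqrt\kappa+\theta\kappa.$$

We call iteration $k\ge1$ *steep* if $g_k^Ts_{k-1}\ne0$, the first entry of (5) is strictly the larger, and $\mu_k>1$. We abbreviate $q_k=q(\mu_k)$.

**Lemma 1.** *We always have $c_k\ge c$. An iteration that is not steep has $\epsilon_k\ge c/K$. Iteration $k$ is steep whenever*

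$$0<(K-1)\cos\phi_k<\mu_k-1. \tag{7}$$

*A steep iteration has $c_k=\mu_k$ and*

$$d_k=-g_k-\frac{(\mu_k-1)\|g_k\|^2}{g_k^Td_{k-1}}\,d_{k-1},\qquad \tan\psi_k=q_k\tan\phi_k. \tag{8}$$

*Proof.* The case $k=0$ is immediate. For $k\ge1$, omit the indices of $g_k,s_{k-1},y_{k-1}$. From $\|y\|^2\le Ms^Ty$ and $m\|s\|^2\le s^Ty$ we get $\|s\|\|y\|\le\sqrt\kappa\,s^Ty$.

Let $\bar d$ be the direction given by the second entry of (5), and let $\bar c=-g^T\bar d/\|g\|^2$. Then $\|\bar d\|\le K\|g\|$ and

$$\bar c=1-\frac{\omega^Tg}{\|g\|}+\theta\|\omega\|^2,\qquad \omega=\frac{g^Ts}{\|g\|\,s^Ty}\,y,\qquad\|\omega\|\le\sqrt\kappa\cos\phi_k.$$

Hence $c\le\bar c\le1+(K-1)\cos\phi_k$.

If $g^Ts\ne0$, then $c_k$ is a strictly increasing affine function of $t_k$, so $c_k=\max\{\mu_k,\bar c\}$. This proves the first assertion and the criterion (7).

At an iteration that is not steep, either $d_k=\bar d$ or $\bar c<\mu_k\le1$. In the latter case, $d_k$ lies on the segment joining $\bar d$ and $-g$. In both cases $\|d_k\|\le K\|g\|$, which gives $\epsilon_k\ge c/K$.

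At a steep iteration, (3) gives the formula for $d_k$. Its components parallel and orthogonal to $g$ have lengths $\mu_k\|g\|$ and $(\mu_k-1)\|g\|\tan\phi_k$. This proves (8). ∎

## 3. Convergence Analysis

We begin with standard estimates for the line search.

**Lemma 2.** *Every iteration satisfies*

$$\alpha_k\le\frac{b\epsilon_k^2}{mc_k},\qquad f(x_k)-f(x_{k+1})\ge\sigma\min\Big\{c,\frac{\rho b\epsilon_k^2}{M}\Big\}\|g_k\|^2. \tag{9}$$

*Proof.* Put $e_k=d_k/\|d_k\|$, and note that $\|d_k\|=c_k\|g_k\|/\epsilon_k$. By Taylor's formula, a trial step $\alpha$ is accepted exactly when

$$\frac{\alpha c_k}{\epsilon_k^2}\cdot2\int_0^1(1-t)\,e_k^T\nabla^2f(x_k+t\alpha d_k)e_k\,dt\le b. \tag{10}$$

The second factor lies in $[m,M]$. This gives the upper bound for $\alpha_k$, and also $\alpha_k\ge\min\{1,\rho b\epsilon_k^2/(Mc_k)\}$. The decrease is at least $\sigma\alpha_kc_k\|g_k\|^2$. ∎

**Theorem 1.** *If $\mu_k\le1$ for all $k$, then*

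$$f(x_{k+1})-f(x^*)\le\Big(1-2m\sigma\min\Big\{c,\frac{\rho bc^2}{MK^2}\Big\}\Big)\big(f(x_k)-f(x^*)\big).$$

*Proof.* No iteration is steep. Combine Lemmas 1 and 2 with $\|g_k\|^2\ge2m(f(x_k)-f(x^*))$. ∎

For larger targets, $\|d_k\|/\|g_k\|$ has no uniform bound. The next proof uses instead the fact that step lengths are powers of $\rho$.

**Theorem 2.** *Algorithm 1 reaches $x^*$ or converges to $x^*$ under either of the following conditions:*

*(a) $\limsup\mu_k<\mu_A$;*

*(b) the target is regular and $\limsup\mu_k<\mu_R$.*

*Proof.* Suppose not. Since $f(x_k)$ decreases, the iterates lie in a compact set that excludes $x^*$. By (9), $\epsilon_k\to0$. Thus all late iterations are steep, with $1<\mu_k\le\bar\mu$ for some $\bar\mu$ below the relevant threshold.

By (9) again, $\alpha_k\to0$ and $\|s_k\|\le b\epsilon_k\|g_k\|/m\to0$. Moreover, $\|d_k\|\to\infty$ and $d_{k+1}+g_{k+1}$ is parallel to $d_k$. Therefore $\min_\pm\|e_{k+1}\pm e_k\|\to0$. Put

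$$a_k=e_k^T\nabla^2f(x_k)e_k,\qquad w_k=\frac{\mu_ka_k}{\epsilon_k^2},\qquad u_k=\alpha_kw_k,\qquad r_k=-\frac{g_{k+1}^Td_k}{g_k^Td_k}.$$

We write $\sim$ when a ratio tends to one. Uniform continuity on compact sets gives $a_{k+1}\sim a_k$ and $\|g_{k+1}\|\sim\|g_k\|$.

Apply (10) to the accepted step $\alpha_k$ and to the rejected step $\alpha_k/\rho$, and expand $g_{k+1}^Td_k$. We obtain

$$\rho b-o(1)\le u_k\le b+o(1),\qquad r_k=u_k-1+o(1)\ge r_--o(1). \tag{11}$$

Consequently, for every fixed $b'<b$, all large $k$ and all integers $j\ge0$,

$$\rho^jw_k\le b'\quad\Longrightarrow\quad\alpha_k\ge\rho^j. \tag{12}$$

Indeed, otherwise $u_k\le\rho b'$, contrary to (11).

Next, $\cos\phi_{k+1}=r_k\epsilon_k\|g_k\|/\|g_{k+1}\|\to0$. Identity (8) gives $\epsilon_{k+1}\sim r_k\epsilon_k/q_{k+1}$. Hence

$$w_{k+1}\sim w_k\,\frac{h(\mu_{k+1})}{\mu_kr_k^2}. \tag{13}$$

*Case (a).* Let $v_k=w_k/h(\mu_k)$ and $\Lambda_0=(1-r_-^2)/r_-^2$. Then $v_k\to\infty$ and $\Lambda_0h(\mu_A)=b$. Choose $\Lambda>\Lambda_0$ with $\Lambda h(\bar\mu)<b$. For infinitely many $k$ there is an integer $j\ge0$ such that

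$$v_k\le\rho^{-j}\Lambda<v_{k+1}.$$

Consider only these $k$. Since $\rho^jw_k\le\Lambda h(\bar\mu)<b$, implication (12) gives $\alpha_k\ge\rho^j$. By (13), $v_{k+1}\sim v_kq_k^2/r_k^2$. Thus $v_{k+1}>v_k$ forces $q_k\ge r_--o(1)$.

The function $(1+r)/r^2$ decreases for $r>0$. It follows that

$$\Lambda<\alpha_kv_{k+1}\sim(1-q_k)\frac{1+r_k}{r_k^2}\le\Lambda_0+o(1),$$

which is a contradiction.

*Case (b).* We have $y_k/\|s_k\|=\nabla^2f(x_k)e_k+o(1)$. The arguments of $\Phi$ therefore stay in a compact subset of its domain. Consecutive arguments differ by $o(1)$, up to the sign change allowed in Definition 1. Hence $\mu_{k+1}\sim\mu_k$, and (11) and (13) give

$$\alpha_kw_{k+1}\sim q_{k+1}^2\frac{1+r_k}{r_k^2}\le\frac{\rho\,q(\bar\mu)^2}{r_-^2}\,b+o(1).$$

The coefficient of $b$ is smaller than one, because $\bar\mu<\mu_R$. By (12), $\alpha_{k+1}\ge\alpha_k$ for all large $k$. This contradicts $\alpha_k\to0$. ∎

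## 4. Jamming on Quadratic Functions

Let $f(x)=\frac12x^TAx$, where $A$ is positive definite with extreme eigenvalues $m$ and $M$. For a descent direction $d$, put $w=d^TAd/(-g^Td)$. Backtracking returns the largest $\alpha=\rho^j$, $j\ge0$, for which $u=\alpha w\le b$. Thus $u\in(\rho b,b]$ whenever $w>b$.

The next iteration is determined by its target and by the *state* $z=(x,e)$. Here $e$ is a unit vector, of either sign, that spans the preceding direction. Write $g=Ax$ and $p=p(z)=g^Te$.

**Lemma 3.** *Consider a steep iteration from $z$ with target $\mu$. Put $q=q(\mu)$, $\delta=p/((\mu-1)\|g\|^2)$ and $D=e+\delta g$. Then $\|D\|\ge1$, and $w$ and the new state satisfy*

$$w=\frac{h(\mu)\|g\|^2D^TAD}{p^2},\qquad e^+=\frac D{\|D\|},\qquad x^+=x-\frac{up}{q\,D^TAD}\,D,\qquad p^+=-\frac{(u-1)p}{q\|D\|}. \tag{14}$$

*Proof.* By (8), $d=-D/\delta$. Also $e^TD=1+\delta p\ge1$ and $g^TD=\mu\delta\|g\|^2=p/q$. Substitute these into the definition of $w$ and into $x^+=x-u(g^Td/d^TAd)\,d$. ∎

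A state is *singular* if $p=0$ and $g\ne0$. An *entry curve* is a $C^1$ family of states $z(\xi)$ such that $z(0)$ is singular and $p(z(\xi))$ has a simple zero at $\xi=0$. Entry curves already arise at the first iteration.

**Lemma 4.** *Let $A=\operatorname{diag}(m,M)$ with $m<1<M$, and choose $x_0$ so that*

$$g_0=\big(\sqrt{M-1},\ \sqrt{1-m}+\xi\big)^T.$$

*For small $\xi$, the states $(x_1,g_0/\|g_0\|)$ form an entry curve.*

*Proof.* At $\xi=0$, the quotient $w_0=g_0^TAg_0/\|g_0\|^2$ equals one and has positive derivative. Since $b>1$, we have $\alpha_0=1$ for small $\xi$. Therefore $g_1=(I-A)g_0\ne0$ and $p=\|g_0\|(1-w_0)$. ∎

We first show that Theorem 2(a) is sharp.

**Theorem 3.** *Let $A$ be as in Lemma 4, and let $\bar\mu>\mu_A$. There are a starting point and targets $\mu_k\in(1,\bar\mu]$ for which Algorithm 1 jams.*

*Proof.* By (6), $h(1/(1-r_-))=\rho h(\mu_A)<\rho h(\bar\mu)$. Choose $\mu'>1/(1-r_-)$ with $h(\mu')<\rho h(\bar\mu)$. Then choose $r$ with $r_-<r<\min\{r_+,q(\mu')\}$.

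Take a small compact neighborhood $U$ of the singular state in Lemma 4, on which $g\ne0$. By (7), at any state of $U$ with $p\ne0$, every $\mu\in[\mu',\bar\mu]$ gives a steep iteration. By (14), $w$ is continuous in $\mu$. If $U$ is small enough, then $w(\mu')>b$ and $w(\bar\mu)>w(\mu')/\rho$.

Some admissible $\mu$ therefore satisfies $\rho^jw(\mu)=1+r$ for an integer $j\ge1$. Since $1+r\in(\rho b,b)$, this target gives $u=1+r$. Hence

$$0<|p^+|\le\frac r{q(\mu')}|p|,\qquad\|z^+-z\|\le C|p|.$$

Start from Lemma 4 with a small $\xi\ne0$, and repeat this choice. The displacements are bounded by a geometric series with arbitrarily small sum. The states thus remain in $U$ and converge. ∎

For a regular target, the slope can no longer be chosen at each iteration. Near a singular state, the method is then a perturbation of an expanding interval map. We use two standard tools from dynamics, nested covering intervals [15] and invariant cones [16].

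**Theorem 4.** *Let the target be regular with $\Phi\in C^1$, and put $\mu(z)=\Phi(x,e,Ae)$. Let $z(\xi)$ be an entry curve, with $\bar z=z(0)$ and $\bar\mu=\mu(\bar z)$. Run Algorithm 1 from the state $z_1=z(\xi)$, where $\xi\ne0$.*

*(a) If $\bar\mu>1$, then $z_k\to\bar z$ as $\xi\to0$, for each fixed $k$.*

*(b) If $\bar\mu>\mu_R$, there are arbitrarily small $\xi$ for which the run jams.*

*(c) If $\bar\mu>\mu_P$, the set of $\xi$ for which the run jams has Lebesgue density one at $0$.*

*Proof.* Reparametrize the curve so that $p(z(\xi))=\xi$, and put $\bar q=q(\bar\mu)$. Let $U$ be a small compact neighborhood of $\bar z$. We choose it so that $g\ne0$ on $U$, and so that every state of $U$ with $p\ne0$ gives a steep iteration with $w>b$. Constants denoted by $C$ do not increase when $U$ is reduced.

By Lemma 3, while $z_k,z_{k+1}\in U$ we have

$$w_k=\frac{W(z_k)}{p_k^2},\qquad z_{k+1}=z_k+p_kV(z_k,u_k),\qquad w_{k+1}=w_k\frac{Q(z_k,u_k)}{(u_k-1)^2}. \tag{15}$$

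Here $W=h(\mu)\|g\|^2D^TAD>0$, $V$, and $Q=q^2\|D\|^2W(z+pV)/W(z)$ are $C^1$ for $z\in U$ and $u\in[0,2]$. They satisfy

$$Q(\bar z,u)=\bar q^2,\qquad|\partial_uQ|\le C|p|. \tag{16}$$

Write $\alpha_k=\rho^{N_k}$. Since $u_k\in(\rho b,b]$, for $z_k\in U$ we also have

$$|p_k|+\|z_{k+1}-z_k\|\le C\rho^{N_k/2}. \tag{17}$$

**(a)** Since $u_k-1>r_->0$, formula (14) gives $0<|p_{k+1}|\le C|p_k|$. The assertion follows from (15) by induction.

**(b)** Let $j\ge1$ be the least integer with $r_*:=\bar q\rho^{j/2}<r_+$. If $j=1$, then $r_*>r_-$ because $\bar\mu>\mu_R$. If $j>1$, then $r_*\ge\sqrt\rho\,r_+>r_-$.

The map

$$T(u)=\frac{r_*^2u}{(u-1)^2}$$

has the fixed point $u_*=1+r_*$, and $T'(u_*)=-(2+r_*)/r_*<-3$. Choose $\eta>0$ such that $J=[u_*-\eta,u_*+\eta]$ lies in $(\rho b,b)$ and

$$T(u_*-\eta)>u_*+2\eta,\qquad T(u_*+\eta)<u_*-2\eta.$$

By (16), we can reduce $U$ so that $|T(u)Q(z,u)/\bar q^2-T(u)|<\eta$ on $U\times J$.

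Fix a large $N$. We construct nested compact intervals $I_k\subset(0,\infty)$ with the following properties on $I_k$:

- the states $z_1,\dots,z_k$ lie in $U$ and depend continuously on $\xi$;
- $N_i=N+j(i-1)$ for $i\le k$;
- $u_k(I_k)=J$.

Since $w_1\to\infty$ as $\xi\to0$, there is an interval $I_1$ with $\rho^Nw_1(I_1)=J$. It is arbitrarily close to $0$ when $N$ is large.

Suppose that $I_k$ has been found. By (17), the total displacement up to $z_{k+1}$ is at most $C\rho^{N/2}$, with $C$ independent of $k$. Thus $z_{k+1}\in U$. The continuous function

$$\rho^{N+jk}w_{k+1}=T(u_k)\,Q(z_k,u_k)/\bar q^2$$

takes values on both sides of $J$. It therefore maps some compact subinterval $I_{k+1}$ exactly onto $J$. Since $J\subset(\rho b,b)$, backtracking returns $N_{k+1}=N+jk$ on this subinterval.

For $\xi\in\bigcap I_k$, the states converge in $U$ by (17). Hence the run jams.

**(c)** Now $\bar q^2>\rho r_+^2$, so we may assume that $Q>\rho r_+^2$ on $U\times[0,2]$. While the states lie in $U$,

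$$\alpha_kw_{k+1}=\frac{Q(z_k,u_k)\,u_k}{(u_k-1)^2}>\rho b.$$

Thus no step longer than $\alpha_k$ is accepted at iteration $k+1$. In other words,

$$N_{k+1}\ge N_k. \tag{18}$$

*Expansion.* Put $\ell_k=\log w_k$. A prime denotes differentiation in $\xi$ with the step lengths held fixed, so that $u_k'=u_k\ell_k'$.

Suppose that $\|z_k'\|\le\eta|\ell_k'|$ for some $\eta\le1/2$. The first equation of (15) gives $|p_k'|\le C|p_k||\ell_k'|$. The other two equations, together with (16), then give

$$\Big|\ell_{k+1}'+\frac{u_k+1}{u_k-1}\ell_k'\Big|\le C(\eta+|p_k|)|\ell_k'|,\qquad \|z_{k+1}'\|\le(\eta+C|p_k|)|\ell_k'|.$$

Choose $\eta$ with $C\eta\le1/2$, and then reduce $U$ so that $C|p|\le\eta$. Since $1<u_k<2$, we have $(u_k+1)/(u_k-1)>3$. It follows that

$$|\ell_{k+1}'|\ge2|\ell_k'|,\qquad\|z_{k+1}'\|\le\eta|\ell_{k+1}'|.$$

Initially, $z_1'=O(1)$ and $\ell_1'=-2/\xi+O(1)$. So for small $\xi$, as long as the states remain in $U$,

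$$|\ell_k'|\ge2^{k-1}/|\xi|. \tag{19}$$

*Counting.* Fix the sign of $\xi$ and a large value $N=N_1$. Then $|\xi|$ is comparable to $\rho^{N/2}$. Consider the inequalities

$$N_i\ge N/2+i/12. \tag{20}$$

If they hold for $i<k$, then (17) bounds the total displacement by $C\rho^{N/4}$, and so $z_1,\dots,z_k\in U$. If they hold for all $i$, the run jams.

Suppose that (20) first fails at $i=k$. By (18), $k>6N$, and the $k-1$ nonnegative increments $N_{i+1}-N_i$ have sum less than $k/12$. The number of such sequences is at most

$$4^{k/12}\Big(\sum_{l\ge0}4^{-l}\Big)^{k-1}\le(3/2)^k.$$

The set of $\xi$ that produces a given sequence $N_1,\dots,N_k$ is an interval. This follows by induction on $i$. Once the earlier steps are fixed, $\ell_i$ is strictly monotone by (19). Fixing $N_i$ then confines $\ell_i$ to an interval of length $\log(1/\rho)$. By (19), the resulting interval of parameters has length at most $C\rho^{N/2}2^{-k}$.

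The parameters with $N_1=N$ that do not jam therefore have measure at most

$$C\rho^{N/2}\sum_{k>6N}(3/4)^k\le C\rho^{N/2}(3/4)^{6N}.$$

Only values of $N$ with $\rho^{N/2}\le Ct$ occur when $0<|\xi|\le t$. Summing over these values and over both signs gives $o(t)$ as $t\to0$. ∎

**Remark 1.** If $r_-\le0$, Theorem 1 still holds. The proof of Theorem 4(b) also applies, now for every $\bar\mu>1$, with $J$ chosen inside $(1,b)$. For the common choice $\rho=1/2$, the sharp threshold for both classes of targets is therefore $1$.

Very large targets cause failure without any special starting point. Let $x_C$ denote the Cauchy point, that is, the minimizer of $f$ on the line $x_0+\mathbb Rg_0$.

**Theorem 5.** *Let $0<\sigma_0\le\min\{\sigma,1/4\}$. Suppose that $\mu_k\ge\underline\mu$ for all $k\ge1$, where*

$$\underline\mu\ge(20/\sigma_0+\theta)\kappa,\qquad m\underline\mu\ge2\sigma_0.$$

*If $x_0\ne0$ is not an eigenvector of $A$ and no step is exact, then the run jams. Its limit satisfies*

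$$\|A(x_\infty-x_C)\|\le\frac{48\kappa^{3/2}}{\sigma_0(\underline\mu-1)}\|g_0\|. \tag{21}$$

*Proof.* Since $\underline\mu>K$, every iteration $k\ge1$ is steep. For these iterations, $w_k\ge m\underline\mu\ge2\sigma_0$. Hence $|u_k-1|\le1-2\sigma_0$ and $q_k\ge1-\sigma_0$. We also have $|u_0-1|\le1$.

Put $e_0=g_0/\|g_0\|$, orient the later $e_k$ as in Lemma 3, and let $P_k=g_k^Te_k$. Then

$$|p_{k+1}|=|u_k-1||P_k|\le|P_k|,\qquad |P_{k+1}|\le|p_{k+1}|/q_{k+1}.$$

Consequently,

$$|P_1|\le\frac{P_0}{1-\sigma_0},\qquad|P_{k+1}|\le(1-\sigma_0)|P_k|\ \ (k\ge1),\qquad\sum_k|P_k|\le\frac{2\|g_0\|}{\sigma_0}. \tag{22}$$

In particular, $x_k$ converges, because $\|s_k\|\le2|P_k|/m$.

On the unit sphere, define $F(e)=Ae/(e^TAe)$ and $B(e)=F(e)-e$. Then $B(e)\perp e$ and $\|F\|\le\sqrt\kappa$, and the derivative of $F$ has norm at most $3\kappa$. With respect to angular distance, $B$ is thus $4\kappa$-Lipschitz, and the map $e\mapsto(g^Te)F(e)$ is $4\kappa\|g\|$-Lipschitz.

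Let $\hat g_k$ be the gradient at the minimizer of $f$ on the line $x_k+\mathbb Re_k$. The gradient $g$ at any point of that line satisfies

$$\hat g_k=g-(g^Te_k)F(e_k). \tag{23}$$

In particular, $\hat g_0=-P_0B(e_0)\ne0$. We prove by induction that

$$|P_k|\,\|B(e_k)\|\le2\|\hat g_k\|. \tag{24}$$

Assume (24). The component of $g_{k+1}$ orthogonal to $e_k$ is $\hat g_k+p_{k+1}B(e_k)$, so its norm is at most $3\|\hat g_k\|$. By Lemma 3, the angle $\chi_k$ between $e_k$ and $e_{k+1}$ satisfies

$$\chi_k\le\frac{3|p_{k+1}|\,\|\hat g_k\|}{(\underline\mu-1)\|g_{k+1}\|^2}.$$

Put $\nu=12\kappa/(\underline\mu-1)$, so that $\nu\le2\sigma_0/3$. The point $x_{k+1}$ lies on two consecutive search lines. Hence (23) gives

$$\|\hat g_{k+1}-\hat g_k\|\le4\kappa\|g_{k+1}\|\chi_k\le\nu\frac{|p_{k+1}|}{\|g_{k+1}\|}\|\hat g_k\|\le\nu\|\hat g_k\|. \tag{25}$$

Furthermore, $|P_{k+1}|\|B(e_k)\|\le2(1-\sigma_0)\|\hat g_k\|$. For $k\ge1$, this follows from (22) and (24). For $k=0$, it follows from $\|\hat g_0\|=P_0\|B(e_0)\|$ and $2(1-\sigma_0)^2\ge1$. Using $|P_{k+1}|\le\|g_{k+1}\|$, we conclude that

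$$|P_{k+1}|\|B(e_{k+1})\|\le\big(2(1-\sigma_0)+\nu\big)\|\hat g_k\|\le2(1-2\sigma_0/3)\|\hat g_k\|\le2\|\hat g_{k+1}\|.$$

This completes the induction.

By (25), $\|\hat g_k\|\ge(1-2\sigma_0/3)^k\|\hat g_0\|$. Comparison with (22) shows that $\sum|P_k|/\|\hat g_k\|<\infty$. By (23), $\|\hat g_k\|\le2\sqrt\kappa\|g_{k+1}\|$, so $\sum|p_{k+1}|/\|g_{k+1}\|<\infty$. The middle bound in (25) now yields

$$\inf_k\|\hat g_k\|\ge\|\hat g_0\|\prod_k\Big(1-\nu\frac{|p_{k+1}|}{\|g_{k+1}\|}\Big)>0.$$

Since $g_k-\hat g_k=P_kF(e_k)\to0$, the run jams.

Finally, (25) gives $\|\hat g_{k+1}-\hat g_k\|\le2\sqrt\kappa\,\nu|P_k|$. Summing and using (22) proves (21). ∎

## 5. Application to BB1DL and Related Methods

Table 1 lists three regular targets. The first is the one defined by formulas (14) and (30) of [9]. The second reads the Barzilai–Borwein quotient as an inverse Hessian. The third uses the Newton direction itself. We include the last two to show that failure does not come from the orientation of the quotient or from a poor Hessian approximation.

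**Table 1.** Regular targets and their ranges.

| Method | Target $\mu_k$ | Range |
|---|---|---|
| BB1DL | $y_{k-1}^Ty_{k-1}/s_{k-1}^Ty_{k-1}$ | $[m,M]$ |
| Reciprocal BB1DL | $s_{k-1}^Ty_{k-1}/y_{k-1}^Ty_{k-1}$ | $[1/M,1/m]$ |
| Newton–DL | $g_k^T\nabla^2f(x_k)^{-1}g_k/g_k^Tg_k$ | $[1/M,1/m]$ |

On a quadratic, all three targets are smooth. Multiplying $x_0$ by a nonzero number multiplies every iterate by that number. Thus, in two variables, a set of jamming directions of positive measure gives a set of starting points of positive area.

**Corollary 1.** *The BB1DL method has the following properties.*

*(a) It converges from every starting point if $M<\mu_R$. The convergence is linear if $M\le1$.*

*(b) Let $A=\operatorname{diag}(m,M)$ with $m<1<M$, and put $\bar\mu=1+(1-m)(M-1)$. Then*

$$\inf_k\ \sup_{x_0\ne0}\ f(x_k)/f(x_0)>0,$$

*so no convergence rate holds uniformly in $x_0$. The method jams from some starting points if $\bar\mu>\mu_R$, and from a set of positive area if $\bar\mu>\mu_P$. In particular, a counterexample exists for every $M>\mu_R$.*

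*(c) Let $f(x)=\frac12x^TAx$, and suppose that $m\ge(20/\sigma_0+\theta)\kappa$, where $\sigma_0=\min\{\sigma,1/4\}$. A run from $x_0\ne0$ converges to the minimizer if and only if $x_0$ is an eigenvector of $A$.*

*Proof.* Part (a) follows from Theorems 1 and 2.

For (b), use the curve of Lemma 4. At $\xi=0$ we have $e^TAe=1$. Since $A^2=(m+M)A-mMI$, the target there equals $m+M-mM=\bar\mu$. Apply Theorem 4, and note that $\bar\mu\to M$ as $m\to0$.

For (c), induction with (7) shows that $w_k\ge m>b$ for all $k$. Thus $u_k>\rho b>1$, and no step is exact. Theorem 5 applies with $\underline\mu=m$. If $x_0$ is an eigenvector, the iterates stay on its span. Then $\epsilon_k=1$, and (9) gives convergence. ∎

Multiplying $f$ by a constant does not change $\kappa$. Hence (c) applies to every sufficiently large multiple of any positive definite quadratic. By (21), the limit of the run tends to $x_C$ as that multiple grows. The whole infinite run then achieves, asymptotically, what a single exact steepest descent step achieves.

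**Corollary 2.** *The reciprocal BB1DL and Newton–DL methods have the following properties.*

*(a) Both converge from every starting point if $m>1/\mu_R$.*

*(b) Let $A=\operatorname{diag}(m,1)$ with $\theta<1/m$. The reciprocal method jams from some starting points if $1/m>\mu_R$, and from a set of positive area if $1/m>\mu_P$.*

*(c) Let $A=\operatorname{diag}(m,M)$ with $m<1<M$. The same conclusions hold for Newton–DL, with $1/(mM)$ in place of $1/m$. In particular, a counterexample exists for every $m<1/\mu_R$.*

*Proof.* Part (a) is Theorem 2(b).

For (b), take $g_0=(1,\xi)^T$. Then $\alpha_0=1$, $g_1=(1-m,0)^T$ and $\mu_1=(m+\xi^2)/(m^2+\xi^2)$. As $\xi\to0$, we have $\mu_1\to1/m$, while the number $\bar c$ in the proof of Lemma 1 tends to $\theta$. Iteration 1 is therefore steep. Moreover $w_1\to1$, so $\alpha_1=1$. From (8),

$$d_1=-\frac{1-m}{m^2+\xi^2}\begin{pmatrix}m+\xi^2\\ m(1-m)\xi\end{pmatrix},\qquad g_2=\frac{(1-m)^2\xi}{m^2+\xi^2}\begin{pmatrix}\xi\\-m\end{pmatrix}.$$

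For $\xi\ne0$, rescale $x_0$ so that $g_2=(\xi,-m)^T$. The states $(x_2,-d_1/\|d_1\|)$ then extend smoothly to $\xi=0$, with

$$p=(1-m+m^2)\xi+O(\xi^3).$$

They form an entry curve. At $\xi=0$ we have $e=(1,0)^T$, so the target is $1/m$. Theorem 4 applies.

For (c), use Lemma 4. At $\xi=0$, the gradient $g_1$ is parallel to $(\sqrt{1-m},-\sqrt{M-1})^T$. Hence $g_1^TA^{-1}g_1/\|g_1\|^2=1/(mM)$, and Theorem 4 applies again. The last assertion follows by letting $M\downarrow1$. ∎

Table 2 gives examples for the parameters of [9]. Its entries follow from the corollaries and refer to exact arithmetic.

**Table 2.** Jamming examples for $\rho=0.8$, $\sigma=10^{-4}$ and $\theta=0.26$.

| Method | Hessian $A$ | Starting points that jam |
|---|---|---|
| BB1DL | $\operatorname{diag}(1/2,6)$ | a nonempty set |
| BB1DL | $\operatorname{diag}(1/2,20)$ | a set of positive area |
| BB1DL | $t\operatorname{diag}(1,2)$, $t\ge400001$ | all points off the coordinate axes |
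| Reciprocal BB1DL | $\operatorname{diag}(1/4,1)$ | a nonempty set |
| Reciprocal BB1DL | $\operatorname{diag}(1/10,1)$ | a set of positive area |
| Newton–DL | $\operatorname{diag}(1/20,2)$ | a set of positive area |

## 6. Conclusion

Unification is safe only when the imposed slope is small enough, and the exact bound is set by the backtracking parameters. Under Assumptions 1 and 2, this bound is $\mu_A$ for arbitrary targets and $\mu_R$ for regular ones. Above $\mu_R$, even the slope of the Newton direction can cause jamming on a quadratic in two variables.

The analysis also supplies a remedy. Replacing $\mu_k$ by $\min\{\mu_k,1\}$ restores linear convergence for every choice of $H_k$. Corollary 1(b) shows that no larger cap guarantees a uniform rate.

We have not settled the endpoint cases $\limsup\mu_k=\mu_A$ and $\limsup\mu_k=\mu_R$. Nor do we claim that $\mu_P$ is optimal. Finding the smallest regular target that causes jamming from a set of positive measure is a natural next problem.
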